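# Uniform input-to-state stability of plates under pointwise saturated boundary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order port-Hamiltonian systems whose boundary actuator saturates at every point. A resolvent condition is shown to imply uniform input-to-state stability in the energy space. This holds for static feedback and for a class of nonlinear passive controllers with anti-windup, and for disturbances of any size that enter ahead of the saturation. We verify the condition for the hinged Euler–Bernoulli plate with Lipschitz density on a smooth planar domain, when the bending moment acts on a part of the boundary from which the wave equation is exactly observable. The corresponding statement in dimension three is false, already for a density arbitrarily close to a constant in $C^1$.

## 1 Introduction

A boundary port-Hamiltonian system exchanges energy with its surroundings through pairs of boundary traces whose product is a power [1]. Beams and plates are examples of second order in space. Our model is

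$$
\rho\,\partial_t x=P_2\Delta x\quad\text{in }\Omega\subset\mathbb R^n,\qquad P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}. \tag{1.1}
$$

For $\rho=1$ and $x=(w_t,\Delta w)$ this is the plate equation $w_{tt}+\Delta^2w=0$. The edge is hinged. The input $u$ is the moment $\Delta w$ on a part $\Gamma_1$ of the edge, and the output $y$ is the angular velocity $\partial_\nu w_t$ there.

On an interval, stabilization by passive boundary controllers is treated in [2,3]. Robustness is usually expressed by input-to-state stability (ISS) [4]. Schmid and Zwart [5] proved uniform ISS for first-order systems under nonlinear dynamic controllers, and Elghazi, Jacob and Prieur [6] did so for a class of second-order systems. Both results use strict input passivity of the controller, so that the dissipated power dominates $|y|^2$. Going beyond strict passivity is proposed as a problem in [6].

No bounded actuator is strictly input passive. Under $u=-\operatorname{sat}(y)$ the dissipation controls only the $L^1$ norm of $y$, whereas observability inequalities involve its $L^2$ norm. This gap can destroy uniform stability. A string with saturated boundary damping has finite-energy solutions that decay arbitrarily slowly [7]. A saturated transport equation fails to be ISS [8], and the case of unbounded control operators is raised there as an open task. The general positive results [9,10] assume additional regularity of the initial state, or a bounded control operator together with a saturation in the norm of the input space.

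For plates, strong stability under nonlinear moments goes back to [11], and exponential stability under linear moments to [12]. The uniform decay results for nonlinear moments that we know, such as [13], require linear growth at infinity. The closest work is that of Lasiecka and Triggiani [14] on the Schrödinger equation. They measure the Neumann trace in a norm of negative order and thereby allow it to grow like a power of the Dirichlet trace. A bounded Dirichlet trace is not covered.

In this paper we show that saturation does not destroy uniform stability of plates. Let $\Omega$ be smooth, let $\rho$ be Lipschitz, and suppose that the wave equation $\rho w_{tt}=\Delta w$ is exactly observable from a smooth piece of $\Gamma_1$. For smooth $\rho$ the geometric control condition [15] suffices.

* **If $n\le2$, the saturated loop is uniformly ISS in the energy space** (Theorem 5.3). This holds for static feedback and for the controllers of [6], with scalar feedthrough and an anti-windup correction. The disturbances enter ahead of the saturation and may be large and persistent. Without disturbances, the energy satisfies
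$$
\sqrt{\tilde E(t)}\le\log\bigl(1+2ae^{a-\alpha t}\bigr),\qquad a=\sqrt{\tilde E(0)},
$$
with $\alpha>0$ independent of the initial state.
* **If $n=3$, this is false in general** (Theorem 5.6). For a suitable domain and $C^1$ density, the same hypothesis holds and linear feedback is exponentially stabilizing, but bounded feedback gives no uniform decay on any ball.

To our knowledge, this is the first uniform energy-space result for a plate with pointwise bounded boundary feedback.

The main tool is an observability inequality with the output measured in $L^1$ of space and time (Lemma 4.4). As in [16,17], a wave of time frequency $k^2$ is observed during a time of order $1/k$. In dimension two the resulting estimates are critical and cannot simply be summed over dyadic $k$. We sum them after removing the times at which a maximal function of the output is large. This adapts an idea from Fefferman's endpoint estimates for strongly singular integrals [18]. The counterexample uses oscillating coefficients, in the spirit of [19], here to cancel dispersion.

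Section 2 describes the feedback loop and Section 3 constructs its solutions. Section 4 proves ISS from a resolvent condition. Section 5 verifies this condition for plates and gives the counterexample. Section 6 lists some remaining questions.

**Notation.** We write $a\lesssim b$ for $a\le Cb$. The positive constants $c,C$ may change from line to line. The letter $k$ always ranges over $\{1,2,4,\dots\}$. Hilbert spaces are real and separable, and are complexified in resolvent and Fourier arguments. A Hilbert seminorm is one induced by a nonnegative Hermitian form.

## 2 Problem formulation

Let $\Gamma_1$ be a finite measure space, let $U=L^2(\Gamma_1)$, and write $\|\cdot\|_1$ for the norm of $L^1(\Gamma_1)$. Let $Z\subset X$ be Hilbert spaces with continuous embedding, and let $\mathcal A:Z\to X$ and $\mathcal B,\mathcal C:Z\to U$ be bounded linear operators. The plant is

$$
\dot x=\mathcal Ax,\qquad u=\mathcal Bx,\qquad y=\mathcal Cx. \tag{2.1}
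$$

**Assumption 2.1.**

1. $\langle\mathcal Ax,x\rangle\le\langle\mathcal Bx,\mathcal Cx\rangle$ for $x\in Z$.
2. The map $x\mapsto(x-\mathcal Ax,\mathcal Bx)$ is an isomorphism from $Z$ onto $X\times U$.
3. $\ker\mathcal B\cap\ker\mathcal C$ is dense in $X$, and $\mathcal C(\ker\mathcal B)$ is dense in $U$.

When $\Gamma_1$ is a finite set, this framework contains the plants of [5,6].

**Example 2.2 (the hinged plate).** Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $\Gamma_1\subset\Gamma$ be measurable. Let $\rho$ be Lipschitz and positive on $\overline\Omega$. We consider (1.1) with

$$
x_1|_\Gamma=0,\qquad x_2|_\Gamma=u,\qquad y=\partial_\nu x_1|_{\Gamma_1},
$$

where $u\in U$ is extended by zero to $\Gamma$. With $x=(w_t,\rho^{-1}\Delta w)$, the equation reads $\rho w_{tt}+\Delta(\rho^{-1}\Delta w)=0$.

The operator $L=-\rho^{-1}\Delta$ with domain $D(L)=H^2\cap H_0^1$ is self-adjoint and strictly positive in $L^2(\Omega,\rho\,d\zeta)$. The harmonic extension $D:L^2(\Gamma)\to L^2(\Omega)$ is bounded and satisfies [20, Section 10.6]

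$$
\langle Dg,L\varphi\rangle=-\langle g,\partial_\nu\varphi\rangle_{L^2(\Gamma)},\qquad\varphi\in D(L). \tag{2.2}
$$

Set $X=L^2(\Omega,\rho\,d\zeta)^2$. Let $Z$ consist of all $x=(x_1,x_2^0+Du)$ with $(x_1,x_2^0,u)\in D(L)^2\times U$. This representation is unique, and we give $Z$ the product norm. Define

$$
\mathcal Ax=(Lx_2^0,-Lx_1),\qquad\mathcal Bx=u,\qquad\mathcal Cx=\partial_\nu x_1|_{\Gamma_1}.
$$

By (2.2), item 1 of Assumption 2.1 holds with equality. Item 2 holds because $\mathcal A|_{\ker\mathcal B}$ is skew-adjoint. Item 3 follows from the density of test functions and the trace theorem.

### 2.1 The closed-loop system

Following [3,5,6], the controller has state $v=(v_1,v_2)\in\mathbb R^{2n_c}$ and dynamics

$$
\dot v_1=Kv_2,\qquad\dot v_2=-\nabla\mathcal P(v_1)-\mathcal R(Kv_2)+B_cu_c. \tag{2.3}
$$

Here $K=K^\top>0$, and $B_c:U\to\mathbb R^{n_c}$ is bounded and linear. Put $b=B_c^*Kv_2$. Given a gain $\delta>0$ and disturbances $\mathbf d=(d,d_c)$ with values in $U^2$, we close the loop by

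$$
\eta=b+\delta(y+d_c)-d,\qquad u=-\sigma(\eta),\qquad u_c=y+d_c-\delta^{-1}\bigl(\eta-\sigma(\eta)\bigr). \tag{2.4}
$$

The scalar function $\sigma$ acts pointwise on $\Gamma_1$. For $\sigma=\mathrm{id}$ this is the interconnection of [6] with feedthrough $\delta I$. The last term in (2.4) is the classical conditioning correction against windup [21], and it vanishes wherever $\sigma(\eta)=\eta$. We allow $n_c=0$, which gives static feedback.

**Assumption 2.3.**

1. $\sigma:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, $\sigma(0)=0$, and $|\sigma(s)|\ge c\min\{|s|,1\}$.
2. $\mathcal P$ is $C^1$ with $\mathcal P(0)=0$, the maps $\nabla\mathcal P$ and $\mathcal R$ are locally Lipschitz, and for all $p\in\mathbb R^{n_c}$
$$
c|p|^2\le\mathcal P(p)\le C\,p^\top\nabla\mathcal P(p),\qquad p^\top\mathcal R(p)\ge c|p|^2,\qquad|\mathcal R(p)|\le C|p|.
$$

Item 1 admits $\tanh$ and hard saturation at any positive level. Item 2 is the controller hypothesis of [6]. Assumptions 2.1 and 2.3 are in force from now on.

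The state $\tilde x=(x,v)$ lies in $\tilde X=X\times\mathbb R^{2n_c}$. Its norm and energy are

$$
\|\tilde x\|^2=\|x\|^2+|v_1|^2+v_2^\top Kv_2,\qquad\tilde E=\tfrac12\|x\|^2+\mathcal P(v_1)+\tfrac12v_2^\top Kv_2 .
$$

The energy is bounded above and below by $\mathcal K_\infty$ functions of the norm.

## 3 Well-posedness of the closed-loop system

**Definition 3.1.** A *strong solution* is a locally Lipschitz map $\tilde x:[0,\infty)\to\tilde X$ with $x\in L^\infty_{\rm loc}([0,\infty);Z)$ that satisfies (2.1), (2.3) and (2.4) almost everywhere. A *generalized solution* is a locally uniform limit of strong solutions whose disturbances converge to $\mathbf d$ in $L^2_{\rm loc}$.

Put $z=(\eta-\sigma(\eta))/\delta$. Then (2.4) gives $-u=b+\delta u_c-d$ and $y=u_c-d_c+z$. Therefore

$$
\langle u,y\rangle+\langle b,u_c\rangle=\langle u,z\rangle-\delta\|u_c\|^2+\langle d,u_c\rangle-\langle u,d_c\rangle,\qquad\langle u,z\rangle\le0. \tag{3.1}
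$$

Both statements also hold for the difference of two sets of signals. Indeed, the two relations used are linear, and both $\sigma$ and $\mathrm{id}-\sigma$ are nondecreasing.

**Lemma 3.2.** *Define $\eta$ and $u_c$ by (2.4) with $\mathbf d=0$ and $y=\mathcal Cx$. Then*
$$
\tilde A(x,v)=(\mathcal Ax,0,B_cu_c),\qquad D(\tilde A)=\{(x,v):x\in Z,\ \mathcal Bx=-\sigma(\eta)\},
$$
*is a densely defined m-dissipative operator in $\tilde X$.*

*Proof.* Dissipativity follows from passivity and (3.1) for differences.

Let $Gu\in Z$ be the solution of $x=\mathcal Ax$, $\mathcal Bx=u$. The operator $\Pi=\mathcal CG$ is bounded on $U$, and $\langle\Pi u,u\rangle\ge\|Gu\|^2\ge0$. Put $S=B_c^*KB_c\ge0$.

To solve $(I-\tilde A)(x,v)=(f,g)$, take $s=-\mathcal Bx$ as the unknown. The plant equation gives $y=y_0-\Pi s$ and the controller equation gives $b=b_0+Su_c$, where $y_0,b_0$ are determined by $(f,g)$. Since $s=b+\delta u_c$, we have $u_c=(\delta+S)^{-1}(s-b_0)$ and $\eta=s+\delta(y-u_c)$. The remaining condition $s=\sigma(\eta)$ thus has the form

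$$
(\sigma^{-1}-I)s+\delta\bigl(\Pi+(\delta+S)^{-1}\bigr)s\ni\eta_0
$$

with $\eta_0\in U$ given. The relation $\sigma^{-1}-I$ is monotone, and it is maximal by Minty's theorem because $\sigma^{-1}$ is onto. Adding a bounded coercive linear operator makes it surjective [22, Chapter II]. So $I-\tilde A$ is onto.

In the same way, for any $v$ we can solve $\sigma^{-1}s+\delta\Pi s\ni b$. Then $(-Gs+x',v)\in D(\tilde A)$ for all $x'\in\ker\mathcal B\cap\ker\mathcal C$. This proves density. ∎

**Proposition 3.3.** *For every $\tilde x_0\in\tilde X$ and $\mathbf d\in L^2_{\rm loc}([0,\infty);U^2)$ there is a unique generalized solution starting at $\tilde x_0$. Strong solutions satisfy*

$$
\frac{d}{dt}\tilde E\le-c\,\mathcal D+C\|\mathbf d\|^2,\qquad\mathcal D:=\langle\sigma(\eta),\eta\rangle+\|u_c\|^2+|v_2|^2. \tag{3.2}
$$

*Proof.* Along a strong solution,
$$
\tfrac{d}{dt}\tilde E\le\langle u,y\rangle+\langle b,u_c\rangle-(Kv_2)^\top\mathcal R(Kv_2).
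$$
We also have $\|u\|\lesssim|v_2|+\|u_c\|+\|d\|$ and $\langle\sigma(\eta),\eta\rangle=\|u\|^2-\delta\langle u,z\rangle$. Hence (3.1) and Young's inequality give (3.2). The same computation for two strong solutions in a ball of radius $r$ gives

$$
\tfrac{d}{dt}\|\tilde x-\tilde x'\|^2\le C_r\bigl(\|\tilde x-\tilde x'\|^2+\|\mathbf d-\mathbf d'\|^2\bigr).
$$

By (3.2) and Grönwall's lemma, it remains to find strong solutions for a dense set of data.

Take smooth functions $d:[0,\infty)\to U$ and $\xi:[0,\infty)\to\ker\mathcal B$. Set $d_c=d/\delta+\mathcal C\xi$, and let $(x_0+\xi(0),v_0)\in D(\tilde A)$. Such data are dense by Assumption 2.1 and Lemma 3.2. In the variable $\hat x=(x+\xi,v)$ the loop becomes

$$
\dot{\hat x}=\tilde A\hat x+\bigl(0,Kv_2,-\nabla\mathcal P(v_1)-\mathcal R(Kv_2)\bigr)+\bigl(\dot\xi-\mathcal A\xi,0,B_cd/\delta\bigr).
$$

Truncate the middle term outside a large ball to make it globally Lipschitz. An m-dissipative equation with a Lipschitz perturbation, smooth forcing and initial value in the domain has a unique locally Lipschitz solution [22, Chapter III]. Along it, $\tilde A\hat x$ is locally bounded.

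By (3.1) with zero disturbances, $\|u+b\|^2\le-\delta\langle\tilde A\hat x,\hat x\rangle$. So $u$ is locally bounded, and item 2 of Assumption 2.1 gives $x\in L^\infty_{\rm loc}(Z)$. Finally, (3.2) shows that on any bounded time interval the truncation is inactive once the ball is large enough. ∎

## 4 Input-to-state stability

Our hypothesis on the plant is a resolvent estimate in which the output appears only through a weak norm.

**Assumption 4.1.** There are a constant $C$ and Hilbert seminorms $|\cdot|_k$ on $U$ such that

$$
\|x\|\le C\bigl(k^{-1}\|(i\omega-\mathcal A)x\|+\|\mathcal Bx\|+|\mathcal Cx|_k\bigr) \tag{4.1}
$$

for all $x\in Z$ and all real $\omega$ with $k^2/16\le1+|\omega|\le16k^2$, and

$$
|y|_k\le Ck^{-1/2}\|y\|_1,\qquad y\in U. \tag{4.2}
$$

**Remark 4.2.** The factor $k^{-1}$ in (4.1) reflects the second order of the plant: waves of time frequency $k^2$ travel at a speed of order $k$. The choice of port also matters. The assumption requires the outputs of normalized eigenfunctions of $\mathcal A|_{\ker\mathcal B}$ to grow with the frequency. It will be verified for moment control. It fails for the shear-force control in the example of [6].

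For $t\ge0$, let $N_t$ be the supremum of $\|\mathbf d\|_{L^2(I;U^2)}$ over all intervals $I\subset[0,t]$ of length at most one. In particular, $N_t\le\|\mathbf d\|_{L^\infty(0,t;U^2)}$.

**Theorem 4.3.** *Under Assumptions 2.1, 2.3 and 4.1 there are $\alpha,C>0$ such that every generalized solution satisfies, for all $t\ge0$,*

$$
\sqrt{\tilde E(t)}\le\log\bigl(1+2ae^{a-\alpha t}\bigr)+C\min\bigl\{\|\mathbf d\|_{L^2(0,t;U^2)},\,N_t+N_t^2\bigr\},\qquad a=\sqrt{\tilde E(0)}. \tag{4.3}
$$

*In particular, the closed loop is uniformly ISS with respect to both $L^2$ and $L^\infty$ disturbances.*

The proof rests on the following lemma.

**Lemma 4.4.** *Let Assumption 4.1 hold, and let $x\in L^2(\mathbb R;Z)\cap H^1(\mathbb R;X)$ have compact support. Put $f=\dot x-\mathcal Ax$, $u=\mathcal Bx$ and $y=\mathcal Cx$. Then*

$$
\|x\|_{L^2(\mathbb R;X)}^2\lesssim\|f\|_{L^2(\mathbb R;X)}^2+\|u\|_{L^2(\mathbb R;U)}^2+\|y\|_{L^1(\mathbb R\times\Gamma_1)}^{2/3}\,\|x\|_{L^4(\mathbb R;X)}^{4/3}. \tag{4.4}
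$$

*Moreover, if $T\ge1$ and $x\in L^2(0,T;Z)\cap H^1(0,T;X)$ solves (2.1), then*

$$
\int_{T/3}^{2T/3}\|x\|^2\,dt\lesssim\max_{[0,T]}\|x\|^2+\|u\|^2_{L^2(0,T;U)}+T\|y\|^2_{L^1((0,T)\times\Gamma_1)}, \tag{4.5}
$$

*with a constant independent of $T$.*

*Proof.* Let $\lambda>0$ and $0<\varepsilon\le1$. The constants in Steps 1–3 depend on neither.

*Step 1: the exceptional times.* Put $m(t)=\|y(t)\|_1$. Let $O$ be the open set on which the uncentered Hardy–Littlewood maximal function of $m$ exceeds $\lambda$. Then $|O|\lesssim\|m\|_{L^1}/\lambda$. Define

$$
h(t)=\operatorname{dist}(t,\mathbb R\setminus O),\qquad\phi_k=(1-\varepsilon kh)_+ .
$$

Thus $0\le\phi_k\le1$, $\phi_k=1$ outside $O$, and $|\dot\phi_k|\le\varepsilon k$.

For $r>0$, the interval of radius $r+h(t)$ about $t$ contains a point outside $O$. Hence $\int_{t-r}^{t+r}m\le2\lambda(r+h(t))$. Let $w_k(t)=k^2(1+k^2|t|)^{-3}$, so that $\int w_k=1$ and $\int|t|w_k=k^{-2}$. Then $m_k:=w_k*m$ satisfies

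$$
m_k(t)=\int_0^\infty\bigl(-w_k'(r)\bigr)\int_{t-r}^{t+r}m(s)\,ds\,dr\le\lambda\bigl(1+2k^2h(t)\bigr). \tag{4.6}
$$

*Step 2: summation over frequencies.* Put $a_k=kh\phi_k$. This function is $k$-Lipschitz, so $w_k*a_k\le a_k+k^{-1}$. Since $k$ is dyadic, we have pointwise

$$
\sum_ka_k\le\sum_{k:\,kh<1/\varepsilon}kh\le2/\varepsilon .
$$

Using (4.6) for one of the two factors $m_k$, we obtain

$$
\sum_k\frac1k\int\phi_k^2m_k^2\le2\lambda\sum_k\int(k^{-1}+a_k)\,m_k\le2\lambda\int m\sum_k(2k^{-1}+a_k)\lesssim\frac\lambda\varepsilon\|m\|_{L^1}. \tag{4.7}
$$

*Step 3: the estimate at one frequency.* Choose smooth, real, even functions $\psi_k$ with $\sum_k\psi_k^2=1$. We take $\psi_1$ supported in $|\omega|\le4$, and $\psi_k(\omega)=\psi(\omega/k^2)$ for $k\ge2$, with $\psi$ supported in $1/4\le|\omega|\le4$. Let $x_k,f_k,u_k,y_k$ be the images of $x,f,u,y$ under the Fourier multiplier $\psi_k$ in time. Its kernel is bounded by $Cw_k$, so $\|y_k(t)\|_1\lesssim m_k(t)$.

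Let $Q_k$ be a multiplier of the same kind whose symbol equals one on $\operatorname{supp}\psi_k$. We take its support in $k^2/8\le|\omega|\le8k^2$, or in $|\omega|\le8$ if $k=1$. Then (4.1) is available on this support. The function $\phi_kx_k$ has input $\phi_ku_k$ and output $\phi_ky_k$, and

$$
(\partial_t-\mathcal A)(\phi_kx_k)=\phi_kf_k+\dot\phi_kx_k .
$$

Apply (4.1) to its Fourier transform. Then use Plancherel's theorem, which is valid for Hilbert seminorms, and afterwards (4.2). This gives

$$
\|Q_k(\phi_kx_k)\|_{L^2}^2\lesssim\varepsilon^2\|x_k\|_{L^2}^2+\|f_k\|_{L^2}^2+\|u_k\|_{L^2}^2+\frac1k\int\phi_k^2m_k^2 .
$$

Since $Q_kx_k=x_k$, we also have $(I-Q_k)(\phi_kx_k)=[\phi_k,Q_k]x_k$. The kernel of this commutator is bounded by $C\varepsilon k|t-s|w_k(t-s)$, so its norm on $L^2$ is at most $C\varepsilon/k$. Summing over $k$ and using (4.7), we find

$$
\sum_k\|\phi_kx_k\|^2_{L^2}\lesssim\varepsilon^2\|x\|_{L^2}^2+\|f\|_{L^2}^2+\|u\|_{L^2}^2+\frac\lambda\varepsilon\|m\|_{L^1}. \tag{4.8}
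$$

*Step 4: the contribution of $O$.* The Littlewood–Paley inequality for Hilbert space valued functions [23, Chapters II and IV] states that $\|(\sum_k\|x_k\|^2)^{1/2}\|_{L^4}\lesssim\|x\|_{L^4}$. Therefore

$$
\|x\|_{L^2}^2\le\sum_k\|\phi_kx_k\|_{L^2}^2+\int_O\sum_k\|x_k\|^2\le\sum_k\|\phi_kx_k\|_{L^2}^2+C|O|^{1/2}\|x\|_{L^4}^2 .
$$

Insert (4.8), and fix $\varepsilon$ so small that its first term is absorbed. We get

$$
\|x\|_{L^2}^2\lesssim\|f\|_{L^2}^2+\|u\|_{L^2}^2+\lambda\|m\|_{L^1}+\bigl(\|m\|_{L^1}/\lambda\bigr)^{1/2}\|x\|_{L^4}^2 .
$$

Minimizing over $\lambda$ proves (4.4).

For (4.5), apply (4.4) to $\chi(t/T)x(t)$, where $\chi\in C_c^\infty(0,1)$ equals one on $[1/3,2/3]$. With $M=\max_{[0,T]}\|x\|$, the first term on the right is at most $CM^2/T$. The last one is at most $C(T\|y\|_{L^1}^2)^{1/3}(M^2)^{2/3}\le C(M^2+T\|y\|_{L^1}^2)$. ∎

*Proof of Theorem 4.3.* Estimate (4.3) passes to limits, so we consider a strong solution. We derive a recursion for the energy, in the manner of [24].

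Let $T\ge1$ and put
$$
E_j=\tilde E(jT),\qquad Q=\int_0^T\mathcal D\,dt,\qquad n_j=\int_{jT}^{(j+1)T}\|\mathbf d\|^2dt .
$$
By (3.2), there is $C_1$ such that

$$
E_1-Cn_0\le\tilde E(t)\le E_0+Cn_0\quad(0\le t\le T),\qquad H:=E_0-E_1+C_1n_0\ge c\,(Q+n_0). \tag{4.9}
$$

These constants do not depend on $T$.

Assumption 2.3 gives $\sigma(s)^2\le s\sigma(s)$ and $|s|\lesssim\sqrt{s\sigma(s)}+s\sigma(s)$. Since $\delta y=\eta-b+d-\delta d_c$, it follows that

$$
\|u\|^2_{L^2(0,T;U)}\le Q,\qquad\|y\|^2_{L^1((0,T)\times\Gamma_1)}\le C_T(Q+Q^2+n_0).
$$

For the controller, the same assumption gives $|v_1^\top v_2|\lesssim\tilde E$ and

$$
\tfrac{d}{dt}\,v_1^\top v_2=v_2^\top Kv_2-v_1^\top\nabla\mathcal P(v_1)+v_1^\top\bigl(B_cu_c-\mathcal R(Kv_2)\bigr)\le-c\,\mathcal P(v_1)+C\mathcal D .
$$

So the integral of the controller energy over $[0,T]$ is at most $C(\max_{[0,T]}\tilde E+Q)$. Adding (4.5) and using (4.9), we obtain

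$$
TE_1\le C_2E_0+C_T(Q+Q^2+n_0),
$$

with $C_2$ independent of $T$.

Fix $T=\max\{1,2C_2\}$. Then $E_1\le E_0/2+C(H+H^2)$. Since $E_0\le E_1+H$, this implies $E_0\lesssim H+H^2$. Consequently $H\ge2\theta g(E_0)$ for some constant $\theta\in(0,1/4]$, where

$$
g(E)=\frac{E}{1+\sqrt E},\qquad0<g'\le1 .
$$

The argument applies on every interval $[jT,(j+1)T]$, and so

$$
E_{j+1}\le E_j-2\theta g(E_j)+C_1n_j. \tag{4.10}
$$

Define $e_0=E_0$ and $e_{j+1}=e_j-\theta g(e_j)$. The map $E\mapsto E-2\theta g(E)$ is increasing. Induction in (4.10) therefore gives

$$
E_j\le e_j+C_1\sum_{i<j}n_i. \tag{4.11}
$$

Next fix $j$, put $n^*=\max_{i<j}n_i$, and define $E^*$ by $\theta g(E^*)=C_1n^*$. Since $2g(e+E^*)\ge g(e)+g(E^*)$, induction also gives

$$
E_j\le e_j+E^*,\qquad E^*\lesssim n^*+(n^*)^2. \tag{4.12}
$$

Finally, $r_j=\sqrt{e_j}$ satisfies $r_{j+1}\le r_j\bigl(1-\frac{\theta}{2(1+r_j)}\bigr)$. Hence $r_{j+1}e^{r_{j+1}}\le e^{-\theta/2}r_je^{r_j}$. As $e^r-1\le re^r$, we conclude that
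$$
r_j\le\log\bigl(1+ae^{a-\theta j/2}\bigr).
$$
Take $j=\lfloor t/T\rfloor$, apply (3.2) on $[jT,t]$, and note that $n^*\le(T+1)N_t^2$ and $e^{\theta/2}\le2$. Then (4.11) and (4.12) give (4.3) with $\alpha=\theta/(2T)$. ∎

**Remark 4.5.** For $\mathbf d=0$, estimate (4.3) gives $\sqrt{\tilde E(t)}\le2ae^ae^{-\alpha t}$. The decay is thus exponential on every ball of the energy space, at a rate independent of the radius. The set $\{\tilde E\le1\}$ is reached within time $O(1+a)$.

## 5 Application: Euler–Bernoulli plate

We return to Example 2.2.

**Assumption 5.1.** The set $\Gamma_1$ contains a relatively open set $\Gamma_*\subset\Gamma$ with smooth, possibly empty, boundary such that

$$
(1+\kappa)\|\varphi\|\lesssim\|(L-\kappa^2)\varphi\|+\|\partial_\nu\varphi\|_{L^2(\Gamma_*)},\qquad\varphi\in D(L),\ \kappa\ge0. \tag{5.1}
$$

**Remark 5.2.**

1. Inequality (5.1) is the Hautus test for the Dirichlet wave equation $\rho w_{tt}=\Delta w$. It holds whenever this equation is exactly observable through $\partial_\nu w|_{\Gamma_*}$ [20, Section 6.6]. For smooth $\rho$, this is the case under the geometric control condition of [15].
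2. Let $\mathsf m=\zeta-\zeta_0$ for some $\zeta_0\in\mathbb R^n$. Then (5.1) holds if $\mathsf m\cdot\nu\le0$ on $\Gamma\setminus\Gamma_*$ and $\rho+\mathsf m\cdot\nabla\rho\ge c>0$. This follows from the identity
$$
\int_\Omega|\nabla\varphi|^2+\kappa^2(\rho+\mathsf m\cdot\nabla\rho)|\varphi|^2=\int_\Gamma\mathsf m\cdot\nu\,|\partial_\nu\varphi|^2-\operatorname{Re}\int_\Omega(\Delta\varphi+\kappa^2\rho\varphi)\bigl(2\mathsf m\cdot\nabla\bar\varphi+(n-1)\bar\varphi\bigr).
$$
In particular, if $\rho=1$ and $\Gamma_1=\Gamma$, the assumption holds on every smooth bounded domain.

### 5.1 Stability in dimensions one and two

**Theorem 5.3.** *Let $n\le2$ and let Assumption 5.1 hold. For every controller and every $\sigma$ satisfying Assumption 2.3, the plate of Example 2.2 in the loop (2.3)–(2.4) satisfies the ISS estimate (4.3).*

On $\Omega$ and on $\Gamma$, write $\|p\|_{H^1_k}^2=\|\nabla p\|^2+k^2\|p\|^2$. For $n=1$, tangential derivatives are zero. We abbreviate the norm of $L^2(\Gamma)$ by $\|\cdot\|_\Gamma$, and define the Hilbert seminorm

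$$
|q|_k=\sup\Bigl\{\Bigl|\int_{\Gamma_*}qp\Bigr|:p\in C_c^\infty(\Gamma_*),\ \|p\|_{H^1_k(\Gamma)}\le1\Bigr\}\le k^{-1}\|q\|_{L^2(\Gamma_*)}. \tag{5.2}
$$

We shall use Rellich's inequality. For $\varphi\in H^2(\Omega)$ and real $\tau$ with $|\tau|\le16k^2$,

$$
\|\partial_\nu\varphi\|_\Gamma\lesssim\|(\Delta+\tau\rho)\varphi\|+\|\varphi\|_{H^1_k(\Omega)}+\|\varphi\|_{H^1_k(\Gamma)}. \tag{5.3}
$$

To see this, extend $\nu$ to a smooth vector field on $\overline\Omega$. Since $\rho$ is Lipschitz, integration by parts gives

$$
\int_\Gamma|\partial_\nu\varphi|^2-|\nabla_\Gamma\varphi|^2+\tau\rho|\varphi|^2=2\operatorname{Re}\int_\Omega(\Delta\varphi+\tau\rho\varphi)\,\nu\cdot\nabla\bar\varphi+O\bigl(\|\varphi\|^2_{H^1_k(\Omega)}\bigr).
$$

For nonreal $z$, put $D_z=D+z(L-z)^{-1}D$. Then $D_zg$ solves $(\Delta+z\rho)w=0$ with boundary value $g$, and $L(D_z-D)=zD_z$. The next lemma is a stationary form of the trace estimates for waves in [25]. We include the proof because $\rho$ is only Lipschitz.

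**Lemma 5.4.** *Let $0\le\kappa\le4k$ and $D_\pm=D_{\pm\kappa^2+ik}$. For $g\in L^2(\Gamma)$ we have $(D_+-D_-)g\in D(L)$ and, uniformly in $\kappa$ and $k$,*
$$
\|D_\pm g\|\lesssim\|g\|_\Gamma,\qquad|\partial_\nu(D_+-D_-)g|_k\lesssim\|g\|_\Gamma .
$$

*Proof.* Let $z=\pm\kappa^2+ik$ and $\varphi\in D(L)$. The spectral theorem gives
$$
\|\varphi\|_{H^1_k(\Omega)}+\|(L\mp\kappa^2)\varphi\|\lesssim\|(L-\bar z)\varphi\|.
$$
So $\|\partial_\nu\varphi\|_\Gamma\lesssim\|(L-\bar z)\varphi\|$ by (5.3). By (2.2), $\langle D_zg,(L-\bar z)\varphi\rangle=-\langle g,\partial_\nu\varphi\rangle_{L^2(\Gamma)}$. The first estimate follows.

For smooth $p$, the function $w=D_zp$ lies in $H^2(\Omega)$. It satisfies $\|w\|\lesssim\|p\|_\Gamma$ and, by Green's formula, $\|\nabla w\|^2\lesssim k^2\|w\|^2+\|\partial_\nu w\|_\Gamma\|p\|_\Gamma$. Inserting these bounds in (5.3) gives $\|\partial_\nu D_zp\|_\Gamma\lesssim\|p\|_{H^1_k(\Gamma)}$.

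For smooth $g$ we have $\int_\Gamma p\,\partial_\nu D_zg=\int_\Gamma g\,\partial_\nu D_zp$, which proves the second estimate. It extends to all $g$ because $D_+-D_-$ is bounded from $L^2(\Gamma)$ to $D(L)$. ∎

**Proposition 5.5.** *In every dimension, Assumption 5.1 implies (4.1) with the seminorms (5.2).*

*Proof.* By complex conjugation we may assume $\omega=-\kappa^2\le0$. Let $x=(x_1,x_2)\in Z$ and put
$$
f=(i\omega-\mathcal A)x,\qquad u=\mathcal Bx,\qquad y=\mathcal Cx,\qquad F=k^{-1}\|f\|+\|u\|.
$$

*Step 1: removing the input and the elliptic part.* Define
$$
\varphi^\pm=x_1\pm i(x_2-D_\pm u)\in D(L).
$$
A direct computation gives $(L\mp\kappa^2)\varphi^\pm=f_2\mp if_1\pm kD_\pm u$. By Lemma 5.4,

$$
\|(L\mp\kappa^2)\varphi^\pm\|\lesssim kF. \tag{5.4}
$$

Write $\varphi^+=\varphi+\varphi'$, where $\varphi$ is the spectral projection of $\varphi^+$ for $L$ and the interval $[0,32k^2]$. By (5.4) and the spectral theorem,
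$$
\|L\varphi'\|+k^2\|\varphi'\|+\|L\varphi^-\|+k^2\|\varphi^-\|\lesssim kF .
$$
The trace theorem and (5.2) then give $|\partial_\nu\varphi'|_k+|\partial_\nu\varphi^-|_k\lesssim F$. Now
$$
2x_1=\varphi+\varphi'+\varphi^-+i(D_+-D_-)u .
$$
With $q=\partial_\nu\varphi$, Lemma 5.4 therefore yields

$$
\|x\|\lesssim\|\varphi\|+F,\qquad|q|_k\lesssim|y|_k+F. \tag{5.5}
$$

*Step 2: tangential regularity of $q$.* Put $g=(L-\kappa^2)\varphi$. Both $\varphi$ and $g$ are spectrally localized in $[0,32k^2]$. Hence $\|\varphi\|_{H^j}\lesssim k^j\|\varphi\|$ and $\|g\|_{H^j}\lesssim k^{j+1}F$ for $j\le2$. Also $\Delta\varphi=-\rho L\varphi\in H^1$, so $\varphi\in H^3$.

Let $V$ be a smooth vector field tangent to $\Gamma$. Then $V\varphi\in D(L)$ and

$$
(\Delta+\kappa^2\rho)V\varphi=-V(\rho g)+[\Delta,V]\varphi-\kappa^2(V\rho)\varphi .
$$

Applying (5.3) to $\varphi$ and to $V\varphi$ gives $k\|q\|_\Gamma+\|\partial_\nu V\varphi\|_\Gamma\lesssim k^2(\|\varphi\|+F)$. On $\Gamma$ we have $\nabla\varphi=q\nu$, so $|Vq-\partial_\nu V\varphi|\lesssim|q|$. Finitely many such fields span the tangent spaces of $\Gamma$, and thus

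$$
\|q\|_{H^1(\Gamma)}\lesssim k^2(\|\varphi\|+F). \tag{5.6}
$$

*Step 3: interpolation.* In this step, norms of $q$ are taken over $\Gamma_*$. For $0<\ell\le1/k$, let $\chi=\min\{1,\operatorname{dist}(\cdot,\partial\Gamma_*)/\ell\}$, with $\chi=1$ if $\partial\Gamma_*$ is empty. The one-dimensional inequality $\|p\|_\infty^2\lesssim\|p\|\,\|p\|_{H^1}$, used along the normals to $\partial\Gamma_*$, gives
$$
\int_{\Gamma_*}(1-\chi)|q|^2\lesssim\ell\,\|q\|\,\|q\|_{H^1}.
$$
Testing with $\chi\bar q\in H_0^1(\Gamma_*)$ in (5.2) gives
$$
\int_{\Gamma_*}\chi|q|^2\lesssim|q|_k\bigl(\|q\|_{H^1}+\ell^{-1}\|q\|\bigr).
$$
Together these imply $\|q\|\lesssim\ell\|q\|_{H^1}+\ell^{-1}|q|_k$.

Take $\ell=\varepsilon/k$. By (5.1), (5.4) and (5.6),
$$
\|\varphi\|\lesssim F+k^{-1}\|q\|\lesssim F+\varepsilon\|\varphi\|+\varepsilon^{-1}|q|_k .
$$
For a small fixed $\varepsilon$ the middle term is absorbed, and (5.5) gives (4.1). ∎

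*Proof of Theorem 5.3.* Since $\Gamma$ has dimension at most one,
$$
\|p\|_{L^\infty(\Gamma)}^2\lesssim\|p\|_\Gamma\|p\|_{H^1(\Gamma)}\lesssim k^{-1}\|p\|^2_{H_k^1(\Gamma)}.
$$
By duality this is (4.2). Proposition 5.5 gives (4.1), so Theorem 4.3 applies. ∎

### 5.2 Failure in dimension three

The dimension entered only through (4.2). We now show that the restriction cannot be dropped.

**Theorem 5.6.** *For every $\varepsilon>0$ there are a smooth bounded domain $\Omega\subset\mathbb R^3$, an open set $\Gamma_1\subset\Gamma$ and a density with $\|\rho-1\|_{C^1(\overline\Omega)}<\varepsilon$ such that the following hold.*

1. *Assumption 5.1 is satisfied, and the feedback $u=-y$ is exponentially stabilizing.*
2. *For every controller and every bounded $\sigma$ as in Assumption 2.3, the undisturbed loop satisfies*
$$
\sup\{\|x(T)\|:\|x_0\|=M,\ v_0=0\}=M\qquad\text{for all }M,T>0 .
$$

We compare the solution with approximate free motions. Let $\xi\in C^1([0,T];\ker\mathcal B)$. Polarizing the energy balance gives $\langle\mathcal Ax,\xi\rangle+\langle x,\mathcal A\xi\rangle=\langle\mathcal Bx,\mathcal C\xi\rangle$. Hence

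$$
\bigl|\langle x(T),\xi(T)\rangle-\langle x_0,\xi(0)\rangle\bigr|\le\|\sigma\|_\infty\int_0^T\|\mathcal C\xi\|_1\,dt+\max_{[0,T]}\|x\|\int_0^T\|\dot\xi-\mathcal A\xi\|\,dt. \tag{5.7}
$$

This holds for strong solutions, and by passing to the limit for generalized ones.

**Remark 5.7.** In any dimension, let $\xi$ be a normalized free vibration in the first mode and let $x_0=M\xi(0)$. Then (5.7) gives $\|x(T)\|\ge M-CT$. So for bounded $\sigma$, the settling time in Remark 4.5 has the optimal order.

Write $\zeta=(\zeta',\zeta_3)=r\theta$ with $\theta\in S^2$, and let $B_+=\{r<1,\ \zeta_3>0\}$. Round off the edge of $B_+$ to obtain a smooth domain $\Omega\subset B_+$ that agrees with $B_+$ in $\{|\zeta'|<3/4\}$. Put

$$
\Gamma_1=\Gamma_*=\Gamma\setminus\{r=1,\ \zeta_3\ge0.9\}.
$$

The uncontrolled cap is a mirror that focuses waves at the origin, which concentrates the output in space. A small perturbation of the density will place many frequencies in arithmetic progression, which concentrates the output in time as well.

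**Lemma 5.8.** *Let $I\subset(0.9,1)$ be an open interval. There is a constant $C_I$ with the following property. Fix $J\in\mathbb N$ and $\gamma>0$, let $\Lambda\to\infty$ in $\pi/2+2\pi\mathbb N$, and put $\omega_j=\Lambda^2+4\pi\Lambda j$ for $1\le j\le J$. Then there are*

* *a real function $q\in C_c^\infty(\{1/2<r<1,\ \theta_3\in I\})$ with $\|q\|_{C^1}=O(\Lambda)$,*
* *functions $\psi_j\in H^2\cap H_0^1(\Omega)$ supported in $\{r<1/2\}\cup\{\theta_3\in I\}$,*
* *a function $p$ on $\Gamma_1$ with $\|p\|_1\le C_I$,*

*all depending on $\Lambda$, such that*

$$
\bigl\|\bigl(\Delta+\omega_j(1+\Lambda^{-2}q)\bigr)\psi_j\bigr\|_{L^2}\le C\gamma+o(1),\qquad\Bigl\|\sum_j\psi_j\Bigr\|_{L^2}^2\ge\frac J4-o(1),\qquad\|\partial_\nu\psi_j-p\|_1=o(1).
$$

*Here $C$ is an absolute constant.*

*Proof.* The $O$-terms below may depend on $I$, $J$ and $\gamma$.

*Step 1: focusing waves.* Let $Y$ be a smooth odd function of $\theta_3$. On the upper hemisphere $S^2_+$, take it positive for $\theta_3$ in an open interval compactly contained in $I$, and zero elsewhere. Normalize it by $\|Y\|_{L^2(S_+^2)}=1$. Define

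$$
\Psi_\mu(\zeta)=-\frac{\mu}{4\pi}\int_{S^2}Y(\vartheta)\sin(\mu\,\vartheta\cdot\zeta)\,d\vartheta .
$$

Then $(\Delta+\mu^2)\Psi_\mu=0$. On the plane $\zeta_3=0$ we have $\Psi_\mu=0$ and

$$
-\partial_3\Psi_\mu=\mu^2G_Y(\mu\zeta'),\qquad G_Y(\zeta')=\frac1{2\pi}\int_{|\vartheta'|<1}Y\bigl(\sqrt{1-|\vartheta'|^2}\bigr)\cos(\vartheta'\cdot\zeta')\,d\vartheta'. \tag{5.8}
$$

The function $G_Y$ is the Fourier transform of a test function, so it is integrable on $\mathbb R^2$.

Stationary phase at $\vartheta=\pm\theta$ gives, in $C^2(S^2)$ and uniformly for $1/4\le r\le1$,

$$
r\Psi_\mu(r\theta)=Y(\theta)\cos\mu r+\frac{\Delta_{S^2}Y(\theta)}{2\mu r}\sin\mu r+O(\mu^{-2}). \tag{5.9}
$$

On compact sets where $r>0$ and $\theta\notin\operatorname{supp}Y$, there is no stationary point. There $\Psi_\mu$ and all its derivatives decay faster than any power of $\mu$.

Let $\mu_j=\sqrt{\omega_j}=\Lambda+2\pi j-2\pi^2j^2/\Lambda+O(\Lambda^{-2})$. Then $\cos\mu_j=2\pi^2j^2/\Lambda+O(\Lambda^{-2})$ and $\sin\mu_j=1+O(\Lambda^{-2})$. By (5.9),

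$$
\Lambda\Psi_{\mu_j}|_{r=1}=Y_j+O(\Lambda^{-1}),\qquad Y_j=2\pi^2j^2Y+\tfrac12\Delta_{S^2}Y .
$$

*Step 2: the perturbation.* The function $Y_j$ vanishes wherever $Y$ does. So there are real functions $V_j\in C_c^\infty(\{Y>0\})$ with $\|Y_j-V_jY\|_{L^2(S^2_+)}\le\gamma$. By linear independence of exponentials, there are complex functions $b_l\in C_c^\infty(1/2,1)$ with
$$
\int b_l(r)e^{-4\pi ijr}\,dr=4\delta_{jl},\qquad1\le j,l\le J .
$$
None of these depend on $\Lambda$. Set

$$
q=\sum_{l=1}^JV_l(\theta)\operatorname{Re}\bigl(e^{2i\Lambda r}b_l(r)\bigr),\qquad R_j(r,\theta)=-\frac{Y(\theta)}{\mu_j}\int_0^r\sin\bigl(\mu_j(r-s)\bigr)\,q(s,\theta)\cos(\mu_js)\,ds .
$$

Then $(\partial_r^2+\mu_j^2)R_j=-qY\cos\mu_jr$. Moreover, $R_j$ and its angular derivatives are $O(\Lambda^{-1})$ and vanish for $r\le1/2$. Together with (5.9), this gives

$$
\bigl(\Delta+\omega_j(1+\Lambda^{-2}q)\bigr)\bigl(\Psi_{\mu_j}+R_j/r\bigr)=O(\Lambda^{-1})\quad\text{uniformly in }B_+. \tag{5.10}
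$$

To evaluate $R_j$ at $r=1$, note that
$$
\sin\bigl(\mu_j(1-s)\bigr)\cos(\mu_js)=\tfrac12+\tfrac12\cos\bigl((2\Lambda+4\pi j)s\bigr)+O(\Lambda^{-1}).
$$
The choice of $b_l$ then gives $\Lambda R_j(1,\cdot)=-V_jY+O(\Lambda^{-1})$. Hence, in $C^2$ on the closed upper hemisphere,

$$
W_j:=\Lambda(\Psi_{\mu_j}+R_j)|_{r=1}=Y_j-V_jY+O(\Lambda^{-1}).
$$

*Step 3: the boundary condition.* Fix a smooth function $\chi(r)$ that vanishes for $r\le1/2$ and equals one near $r=1$. Fix also a smooth function $\Theta$ on $\overline{B_+}$ with values in $[0,1]$. We take it equal to one near $\{r\le1/4\}\cup\{\theta\in\operatorname{supp}Y\}$ and supported in $\{r<1/2\}\cup\{\theta_3\in I\}$. Define

$$
\psi_j=\Theta\Bigl(\Psi_{\mu_j}+\frac{R_j}{r}-\frac{W_j(\theta)\chi(r)\cos(\mu_j(r-1))}{\Lambda r}\Bigr).
$$

The bracket vanishes on the hemisphere and on the flat face, and $\Theta$ is supported in $|\zeta'|<3/4$. So $\psi_j\in H^2\cap H_0^1(\Omega)$.

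Where $\Theta\ne1$, we have $R_j=0$, and the bracket and its derivatives decay faster than any power of $\Lambda$. The third term of the bracket adds to (5.10) an error of $L^2$ norm at most $C\|W_j\|_{L^2(S_+^2)}+O(\Lambda^{-1})$. This proves the first estimate.

For $1/2<r<1$ and $\theta\in\operatorname{supp}Y$, we have $r\psi_j=Y\cos((\Lambda+2\pi j)r)+O(\Lambda^{-1})$. The inner products of these cosines in $L^2(1/2,1)$ tend to $\delta_{jl}/4$. This proves the second estimate.

Finally, the support of $\psi_j$ meets $\Gamma_1$ only in the flat disc $r<1/2$. There $\partial_\nu\psi_j=\Theta\mu_j^2G_Y(\mu_j\zeta')$ by (5.8). Let $p=\Theta\Lambda^2G_Y(\Lambda\zeta')$ on this disc and $p=0$ elsewhere. Since $\mu_j/\Lambda\to1$ and dilations are continuous in $L^1(\mathbb R^2)$, the third estimate holds with $C_I=\|G_Y\|_{L^1}$. ∎

*Proof of Theorem 5.6.* We may assume $\varepsilon<1/10$. Remark 5.2 with $\zeta_0=(0,0,2)$ then gives Assumption 5.1 for every $\rho$ with $\|\rho-1\|_{C^1}<\varepsilon$.

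By Lemma 3.2, the feedback $u=-y$ generates a contraction semigroup. On the domain of its generator, $\|\mathcal Bx\|^2=\operatorname{Re}\langle(i\omega-\mathcal A)x,x\rangle$. Proposition 5.5 and (5.2) therefore give $\|x\|\lesssim\|(i\omega-\mathcal A)x\|$, uniformly in $\omega\in\mathbb R$. Any spectral point on the imaginary axis would be an approximate eigenvalue, so the resolvent exists and is bounded there. The Gearhart–Prüss theorem [26] proves item 1.

Choose disjoint open intervals $I_s\subset(0.9,1)$, $s=1,2,\dots$. Apply Lemma 5.8 to each of them, with parameters $J_s,\gamma_s,\Lambda_s$ to be fixed, and set

$$
\rho=1+\sum_s\Lambda_s^{-2}q_s,\qquad\psi^{(s)}(t)=\sum_{j=1}^{J_s}e^{-i\omega_jt}\psi_j .
$$

On the support of $\psi^{(s)}$ we have $\rho=1+\Lambda_s^{-2}q_s$, so the different stages do not interact.

The $\omega_j$ form an arithmetic progression. By the $L^1$ bound for the Dirichlet kernel, the mean of $|\sum_je^{-i\omega_jt}|$ over its period $1/(2\Lambda_s)$ is at most $C\log(2J_s)$. Thus, for large $\Lambda_s$, we have $\|\psi^{(s)}(0)\|\ge\sqrt{J_s}/4$ and

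$$
\int_0^s\Bigl(\|\partial_\nu\psi^{(s)}\|_1+\|(\partial_t+iL)\psi^{(s)}\|\Bigr)dt\le Cs\bigl(C_{I_s}\log(2J_s)+J_s\gamma_s+1\bigr).
$$

Take $\gamma_s=1/J_s$, and take $J_s$ so large that the right side is at most $\sqrt{J_s}/(4s)$. Then take $\Lambda_s$ so large that these estimates hold and $\|\Lambda_s^{-2}q_s\|_{C^1}<2^{-s}\varepsilon$. The series for $\rho$ converges in $C^1$.

Put $\xi_s=(\operatorname{Re}\psi^{(s)},\operatorname{Im}\psi^{(s)})/\|\psi^{(s)}(0)\|$. This function takes values in $\ker\mathcal B$ and satisfies

$$
\|\xi_s(0)\|=1,\qquad\int_0^s\bigl(\|\mathcal C\xi_s\|_1+\|\dot\xi_s-\mathcal A\xi_s\|\bigr)dt\le\frac1s .
$$

Since $\mathcal A|_{\ker\mathcal B}$ is skew-adjoint, $\|\xi_s(T)\|\le1+1/s$ for $s\ge T$.

Start the loop from $x_0=M\xi_s(0)$ and $v_0=0$. By (3.2), every undisturbed solution with $\|x_0\|=M$ and $v_0=0$ satisfies $\|x(t)\|\le M$. So (5.7) gives

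$$
(1+1/s)\,\|x(T)\|\ge M-(\|\sigma\|_\infty+M)/s .
$$

Letting $s\to\infty$ proves item 2. ∎

## 6 Conclusion

For a hinged plate on a smooth planar domain, observability of the associated wave equation is enough for uniform ISS with a bending moment bounded by any prescribed level. This requires only finite energy of the initial state. In dimension three, the same hypothesis guarantees stabilization by linear feedback but not by saturated feedback.

Several questions remain. The counterexample uses a $C^1$ density, and we do not know whether Theorem 5.3 holds for $n=3$ and constant $\rho$. We have not treated shear-force actuation, domains with corners, or the curvature term that Poisson's ratio adds to the moment in Kirchhoff's model. Disturbances added after the saturation are also outside the present result.
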